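# Online Rank Elicitation from Heterogeneous Respondents: Plackett-Luce versus Thurstone and Mallows

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the online elicitation of a ranking of $M$ items from a population of noisy respondents. Each respondent has individual parameters, drawn from an arbitrary unknown distribution, and answers at most $k$ adaptively chosen pairwise comparisons. The learner must order, with confidence $1-\delta$, all pairs whose population preference exceeds $1/2+\epsilon$ (assuming acyclic majorities), or else estimate all pairwise marginals. For Plackett-Luce respondents, and $\epsilon,\delta$ below absolute constants, both tasks take $\Theta((M+M^2/k)\,\epsilon^{-2}\log(M/\delta))$ comparisons. For Thurstone respondents they take $\Theta(M^2\epsilon^{-2}\log(M/\delta))$ comparisons for every $k$, once $\epsilon$ is below a threshold depending on $k$. This is the cost of assuming no model at all. The same barrier holds for every smooth link function whose derivative is not a rational function of the link itself, and for Mallows respondents with individual dispersions when $\epsilon\le 1/(3200k^2M^6)$. We also show that, in these models, a sorting algorithm with a finite budget cannot preserve the pairwise marginals with fewer than $\binom M2$ comparisons.

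## 1 Introduction

A learner that ranks $M$ items from noisy comparisons can avoid a quadratic number of queries only by inferring most comparisons from others. Szörényi, Busa-Fekete, Paul and Hüllermeier [17] based such inferences on Ailon's theorem [1] that QuickSort is *pairwise stable* for the Plackett-Luce (PL) model: its output orders each pair with the same probability as a direct comparison. They asked about pairwise stability for other algorithms and other models, naming the Mallows model.

Later work suggested that stability is not essential. When all comparisons come from one preference matrix, mild transitivity conditions already give the rate $M\log M$ [6], and the Thurstone model is as easy as PL.

We show that the models separate once the comparisons come from different people. Every respondent may be stochastically transitive, but transitivity can only be used within one respondent's answers. These are too few to estimate that respondent's parameters accurately, and the bias of an inferred comparison does not average out over respondents.

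Suppose that each respondent answers at most $k$ queries. We obtain the following minimax sample complexities, up to absolute constants, for $M\ge4$ and $\delta\le1/100$.

| Respondents | Number of comparisons | Range of $\epsilon$ |
|---|---|---|
| Plackett-Luce | $(M+M^2/k)\,\epsilon^{-2}\log(M/\delta)$ | $\epsilon\le 1/60$ |
| Thurstone, or any non-rational link $F$ (Section 5) | $M^2\epsilon^{-2}\log(M/\delta)$ | $\epsilon\le\epsilon_0(F,k)$ |
| Mallows, with individual centers and dispersions | $M^2\epsilon^{-2}\log(M/\delta)$ | $\epsilon\le 1/(3200k^2M^6)$ |

With $k\ge M$, an arbitrary mixture of PL models therefore costs no more than a single one. For the other models, at high accuracy, the learner can do no better than to ask each respondent one question.

The PL bound rests on a new stable sampler with a linear budget (Section 6), which we turn into a learner in Section 7. Section 8 gives the quadratic barrier. Section 9 addresses the question of [17] about stable sorting in other models.

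## 2 Related Work

For a single PL model, [17] finds an approximate ranking with $\mathcal O(M\log M\cdot\epsilon^{-2}\log\frac{M}{\epsilon\delta})$ comparisons in the worst case. Falahatgar et al. [6] obtain the optimal order $M\log M/\epsilon^2$ under strong stochastic transitivity and the stochastic triangle inequality. Transitivity alone leaves the problem quadratic [5]. Maystre and Grossglauser [13] analyze the accuracy of QuickSort under PL noise, and Chierichetti et al. [4] learn all choice probabilities of a single PL model. The minimax results of [16] and the active ranking bounds of [9] treat the logistic and Gaussian links alike. All of these papers assume one preference matrix.

Elicitation with a limited number of queries per voter is studied in social choice [8, 14], for voters who answer without noise. For noisy PL respondents, the natural baseline is to run QuickSort on each of them. It gives $\mathcal O(M\log M\cdot\epsilon^{-2}\log(M/\delta))$ expected comparisons if $k$ is unrestricted. We remove the extra logarithm and determine the dependence on $k$.

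The closest precedent for our separation is in econometrics. For two-period binary panel data with individual effects, Chamberlain [3] showed that a common regression coefficient has positive information only under logistic errors. Our targets can always be estimated at the parametric rate, and the link determines the dependence on $M$ instead.

We borrow several techniques. Recursing on a random set of pivots comes from the noiseless local sorting algorithm of Goddard et al. [7]. Our learner uses multiplicative weights [11] and randomized truncation [15]. Lower bounds by moment matching go back at least to [10].

## 3 Notation

The items are $[M]=\{1,\dots,M\}$, with $M\ge4$ throughout. A *respondent* is a matrix $\mathbf P=[p_{i,j}]$ with $p_{i,j}+p_{j,i}=1$. Asked to compare $i$ and $j$, the respondent answers $i\succ j$ with probability $p_{i,j}$, independently of earlier answers. A comparison of an item with itself is a fair coin toss. The *indifferent* respondent has all entries equal to $1/2$.

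A *model* is a set of respondents. A *population* $\mathcal Q$ is an arbitrary probability distribution on the model, and its *pairwise marginals* are $\bar p_{i,j}=\mathbb E_{\mathbf P\sim\mathcal Q}[p_{i,j}]$. Logarithms are natural unless indicated otherwise.

## 4 Preference-based Approximations

The learner knows the model but not the population, and it proceeds in *sessions*. In each session a new respondent is drawn independently from $\mathcal Q$, answers at most $k\ge1$ adaptively chosen comparisons, and leaves. The learner may be randomized and must stop almost surely. We consider two goals.

* **PAC-Marginals.** Estimate every $\bar p_{i,j}$ within $\epsilon$.
* **PAC-Ranking.** Given that the relation $\{(i,j):\bar p_{i,j}>1/2\}$ is acyclic, return a ranking that puts $i$ above $j$ whenever $\bar p_{i,j}>1/2+\epsilon$.

When $\mathcal Q$ is a single PL model, PAC-Ranking is the AMPR problem of [17].

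A learner must reach its goal with probability at least $1-\delta$ for every admissible population. The *sample complexity* is the smallest achievable worst-case expected number of comparisons.

PAC-Marginals with accuracy $\epsilon/2$ solves PAC-Ranking. Indeed, the pairs whose estimate exceeds $1/2+\epsilon/2$ form an acyclic relation that contains all required pairs, so a topological order will do. By Hoeffding's inequality, both goals can be reached in any model, with $k=1$, using

$$\mathcal O\big(M^2\epsilon^{-2}\log(M/\delta)\big) \tag{1}$$

comparisons.

## 5 The Respondent Models

A *link* is a continuously differentiable distribution function $F$ on $\mathbb R$ with density $f>0$ and $F(-x)=1-F(x)$. Its model consists of all matrices $p_{i,j}=F(\theta_i-\theta_j)$ with utilities $\theta\in\mathbb R^M$. The logistic link gives the PL marginals $p_{i,j}=v_i/(v_i+v_j)$, with skills $v_i=e^{\theta_i}$. The Gaussian link gives the Thurstone model.

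We call $F$ *rational* if there are polynomials $A$ and $B\neq0$ such that
$$f(x)\,B(F(x))=A(F(x))\quad\text{for all }x .$$
The logistic link is rational, since $f=F(1-F)$. The following links are not.

* **Gaussian.** As $F\to0$ we have $f/F\sim\sqrt{2\log(1/F)}$, a growth rate that no rational function has.
* **Cauchy.** Here $f=\sin^2(\pi F)/\pi$.
* **Laplace.** Here $f=\min(F,1-F)$.

A *Mallows respondent* answers according to the pairwise marginals of the distribution $\mathbb P(\mathbf r)\propto\phi^{\mathrm{dist}(\mathbf r,\tau)}$ on rankings. Here $\mathrm{dist}$ is the Kendall distance, $\tau$ is a center ranking, and $\phi\in(0,1]$ is the dispersion. If $\phi<1$ and $\tau$ puts $j$ exactly $n$ positions below $i$, then [12, 2]

$$p_{i,j}=\frac{n+1}{1-\phi^{n+1}}-\frac{n}{1-\phi^n}. \tag{2}$$

## 6 Stable Sampling based on Pivots

A *sampler* interacts with one PL respondent. For each ordered pair $(i,j)$ in a set $V$ of items, it either *resolves* the pair by returning a bit $Y_{i,j}$, or leaves it unresolved. It is *stable* if, for all skills and all pairs,

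$$\mathbb P\big((i,j)\text{ resolved and }Y_{i,j}=1\big)=p_{i,j}\,\mathbb P\big((i,j)\text{ resolved}\big). \tag{3}$$

This is the property that Proposition 2 of [17] states for budgeted QuickSort. With a linear budget, however, QuickSort rarely resolves two items that are close in the ranking. We need a sampler that can be aimed at any weighted collection of pairs.

### 6.1 The Weighted Budgeted Sampler

Set $K=2^{19}$, $D=2^{17}$ and $\eta=2^{-13}$. The two procedures below call each other. Their input is a set $V$ of $m$ items and nonnegative weights $w$ on $V\times V$. Every comparison they make is a fresh query.

**Algorithm 1: WBS$(V,w)$.** Call PIVOT $D$ times, each time with the weights of the already resolved pairs set to zero. For each pair, keep the first bit obtained.

**Algorithm 2: PIVOT$(V,w)$.**

1. If $m\le K$, compare all ordered pairs and return the results. Otherwise, if $w=0$, resolve nothing and return.
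2. Normalize $w$ to a distribution $\mu$ on $V\times V$. Let $\lambda_i$ be the conditional law of the second item given that the first is $i$. Let $\kappa_j$ be the conditional law of the first given that the second is $j$. (Choose undefined conditional laws arbitrarily.)
3. Call $(i,j)$ *heavy* if $\lambda_i(j)>1/K$. If the heavy pairs have $\mu$-mass at least $1/2$, compare them directly and return the results.
4. Draw a uniformly random set $R\subset V$ of size $\lceil m/K\rceil$. For each $i$, draw $y(i)$ from $\lambda_i$ conditioned on $R$, or arbitrarily from $R$ if $\lambda_i(R)=0$. For each $j$, draw $i'\sim\kappa_j$ and set $z(j)=y(i')$.
5. Call WBS$(R,\nu)$, where $\nu$ is the law of $(y(i),z(j))$ under $(i,j)\sim\mu$.
6. Compare each $i$ with $y(i)$ and, separately, each $z(j)$ with $j$.
7. For each $(i,j)$, consider the three results on $(i,y(i))$, $(y(i),z(j))$ and $(z(j),j)$. If all three are available and are the same bit, return that bit. Otherwise leave $(i,j)$ unresolved.

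**Proposition 1.** *For every PL respondent and all weights, WBS is stable and makes at most $DKm$ comparisons. In expectation, it leaves at most a fraction $\eta$ of the total weight unresolved.*

Stability holds because PL odds multiply along the path $i,y(i),z(j),j$. The main point of the proof (Appendix A) is that the three results agree with constant probability, on average over $\mu$, although $R$ is a very small part of $V$.

## 7 Plackett-Luce Populations and their Analysis

Averaging the resolved bits would give biased estimates, because the chance of resolving a pair depends on the respondent. We therefore pursue the unresolved pairs on smaller and smaller random sets of items and compensate by importance weighting. Pairs that often remain unresolved receive more weight in later sessions.

**Algorithm 3: MIXPAC$(V_0,\epsilon,\delta)$.** Let $L=\log(4M^4/\delta)$ and $N=\lceil900L/\epsilon^2\rceil$. Let $H$ be the least integer with $25^H\ge4/\epsilon$. For every pair $e=(i,j)$ in $V_0$ with $i<j$, and every $0\le\ell<H$, initialize $w_\ell(e)=1$. These weights are kept from one session to the next.

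In each session $t=1,\dots,N$, declare all these pairs *active*, and set $X_t(e)=0$ and $\gamma_0=1$. For the stages $\ell=0,\dots,H-1$:

1. Run WBS on $V_\ell$, with weight $w_\ell(e)$ on the active pairs and zero elsewhere.
2. For each active pair $e$ that is resolved, set $X_t(e)=\gamma_\ell Y_e$.
3. For each active pair $e$, divide $w_\ell(e)$ by $1+\eta$, and also double it if $e$ is unresolved.
4. If $|V_\ell|\le K$, all pairs have been resolved and the session ends. Otherwise draw a uniformly random $V_{\ell+1}\subset V_\ell$ of size $\lceil|V_\ell|/2\rceil$. An active pair stays active if it is unresolved and lies in $V_{\ell+1}$. Set $\gamma_{\ell+1}=\gamma_\ell/\pi_\ell$, where $\pi_\ell\ge1/5$ is the probability that two given items are both retained.

Return $\widehat p_e=\frac1N\sum_tX_t(e)$.

### 7.1 Sample Complexity Analysis of MIXPAC

A session costs $\mathcal O(|V_0|)$ comparisons on every run. When $k$ is small, we cover the pairs by blocks $V_0$ of size proportional to $k$.

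**Theorem 2.** *For populations of PL respondents, all $k\ge1$ and all $\epsilon,\delta\in(0,1)$, both PAC-Marginals and PAC-Ranking can be solved with*
$$\mathcal O\left(\Big(M+\frac{M^2}{k}\Big)\frac{1}{\epsilon^2}\log\frac M\delta\right)$$
*comparisons on every run. For $\epsilon\le1/60$ and $\delta\le1/100$, the sample complexity of both problems is of exactly this order.*

The upper bound is proved in Appendix B and the lower bound in Appendix C.

## 8 Thurstone and Mallows Populations and their Analysis

The PL marginals satisfy the polynomial identity $p_{a,b}p_{b,c}p_{c,a}=p_{b,a}p_{c,b}p_{a,c}$, and WBS exploits it. For a non-rational link, no polynomial identity ties $p_{a,b}$ to the other two probabilities to first order at indifference. We use the dual form of this fact.

**Lemma 3.** *Let $F$ be a non-rational link and let $k\ge1$. There is a finitely supported signed measure $\omega$ on $\mathbb R^2$, with both marginals zero, such that every polynomial $G$ in three variables of degree at most $k$ satisfies*
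$$\int G\big(F(s-t),F(s),F(t)\big)\,d\omega(s,t)=\partial_1G(\tfrac12,\tfrac12,\tfrac12).$$

The probability of each outcome of a session is a polynomial of degree at most $k$ in $\mathbf P$. Perturbing the joint law of $(\theta_a,\theta_b)$ by $\omega$ therefore imitates a change in $p_{a,b}$ alone. No single respondent can change in this way, but a population can, and the learner has to compare $a$ with $b$ to notice it.

**Theorem 4.** *Let $k\ge1$ and $\delta\le1/100$. Consider populations of either*

*(a) respondents with a non-rational link $F$, where $\epsilon\le\epsilon_0(F,k)$ for a positive threshold that does not depend on $M$ or $\delta$; or*

*(b) Mallows respondents, where $\epsilon\le1/(3200k^2M^6)$.*

*Then the sample complexity of both PAC-Marginals and PAC-Ranking is at least*
$$2^{-15}\,\frac{M^2}{\epsilon^2}\log\frac M\delta .$$

The constant does not depend on $k$ or on the model, and the bound matches (1). For $k\ge M$ and small enough $\epsilon$, Thurstone populations are thus harder than PL populations by a factor of order $M$. Lemma 3 and Theorem 4 are proved in Appendix D.

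## 9 Pairwise Stability beyond Plackett-Luce

A possibly randomized algorithm that outputs a ranking is *pairwise stable* for a model if, for every respondent in the model, it puts $i$ above $j$ with probability $p_{i,j}$. Ailon [1, Theorem 4.1] proved that QuickSort is pairwise stable for PL.

**Theorem 5.** *(a) Consider a non-rational link, or the Mallows model with unknown center and dispersion. Any pairwise stable algorithm with a finite worst-case budget makes at least $\binom M2$ comparisons in expectation on the indifferent respondent. No pairwise stable algorithm for these models compares each pair at most once.*

*(b) A link, rational or not, admits a pairwise stable algorithm that compares each pair at most once if and only if it is logistic up to scale.*

In particular, none of QuickSort, MergeSort and InsertionSort is pairwise stable for the Thurstone or Mallows model. The proof is in Appendix E.

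## 10 Conclusion and Future Work

For PL populations, sessions of length $k\le M$ reduce the cost of rank elicitation by a factor of order $k$. For Thurstone and Mallows populations at sufficiently high accuracy, they reduce it by at most a constant factor.

Three matters remain open. The constants of WBS are far too large for practical use, and we have not tried to optimize them. The threshold $\epsilon_0(F,k)$ is not explicit and may be very small, so the Thurstone complexity at moderate accuracy is undetermined. Finally, Theorems 2 and 4 do not cover rational links other than the logistic one.

## A Proof of Proposition 1

We show by induction on $m$ that PIVOT is stable, makes at most $Km$ comparisons, and resolves at least a fraction $\eta$ of the weight in expectation.

This implies the proposition for the same $m$. Identity (3) holds for each call given the preceding calls, and we sum it over the call that first resolves the pair. The expected unresolved fraction is at most $(1-\eta)^D\le e^{-16}<\eta$.

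If PIVOT returns in step 1 or step 3, the claim is clear, since each item is the first member of at most $K$ heavy pairs. Suppose that it reaches step 4. Then $|R|\le2m/K<m$, so the induction hypothesis applies to step 5.

**Cost.** There are at most $2m+DK|R|\le(2+2D)m\le Km$ comparisons.

**Stability.** Condition on the choices in step 4, and write $y=y(i)$ and $z=z(j)$. Let $r_{y,z}$ be the probability that step 5 resolves $(y,z)$. The three results in step 7 are independent, so the bits 1 and 0 are returned with probabilities
$$r_{y,z}\,p_{i,y}p_{y,z}p_{z,j}\qquad\text{and}\qquad r_{y,z}\,p_{y,i}p_{z,y}p_{j,z}.$$
These are in proportion $v_i:v_j$, which gives (3).

**Progress.** Put $s_{i,j}=p_{i,y}p_{y,z}p_{z,j}+p_{y,i}p_{z,y}p_{j,z}\le1$. The pair is resolved with probability $r_{y,z}s_{i,j}\ge s_{i,j}-(1-r_{y,z})$. By the definition of $\nu$, the $\mu$-average of $1-r_{y(i),z(j)}$ is at most $\eta$. It therefore suffices to prove

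$$\mathbb E\sum_{i,j}\mu(i,j)\,s_{i,j}\ge2^{-12}=2\eta. \tag{4}$$

For any numbers $\alpha_x$ and any items $h(x)$, the relation $p_{a,b}+p_{b,a}=1$ gives

$$\sum_{x,x'}\alpha_x\alpha_{x'}\,p_{h(x),h(x')}=\tfrac12\Big(\sum_x\alpha_x\Big)^2. \tag{5}$$

*The first pivot.* Fix $i$. Let $U=\{x:\lambda_i(x)\le1/K\}$, $a_i=\lambda_i(U)$ and $\rho=|R|/m\ge1/K$. We have $\mathbb E[\lambda_i(R)\mid x\in R]\le\lambda_i(x)+\rho$. By Jensen's inequality, every $x\in U$ satisfies
$$\mathbb P(y(i)=x)\ge\frac{\rho\,\lambda_i(x)}{\lambda_i(x)+\rho}\ge\frac{\lambda_i(x)}2 .$$
Let $t_{i,j}=p_{i,y(i)}p_{y(i),j}+p_{y(i),i}p_{j,y(i)}$. Inserting the factors $p_{i,j}\le1$ and $p_{j,i}\le1$ and applying (5), we obtain

$$\begin{aligned}\mathbb E\sum_j\lambda_i(j)\,t_{i,j}&\ge\frac12\sum_{x,j\in U}\lambda_i(x)\lambda_i(j)\,\big(p_{i,x}p_{i,j}p_{x,j}+p_{x,i}p_{j,i}p_{j,x}\big)\\&=\frac14\Big(\sum_{x\in U}\lambda_i(x)p_{i,x}\Big)^2+\frac14\Big(\sum_{x\in U}\lambda_i(x)p_{x,i}\Big)^2\ \ge\ \frac{a_i^2}{8}.\end{aligned}$$

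Since step 3 did not return, the $\mu$-average of $a_i$ is at least $1/2$. Hence $\mathbb E\sum\mu(i,j)t_{i,j}\ge1/32$.

*The second pivot.* Fix $R$, the function $y$, and an item $j$. Put $\alpha_i=\kappa_j(i)p_{i,y(i)}p_{y(i),j}$. Average the first summand of $s_{i,j}$ over $i\sim\kappa_j$ and over the choice of $z(j)$. The result is
$$\sum_{i,i'}\kappa_j(i)\kappa_j(i')\,p_{i,y(i)}\,p_{y(i),y(i')}\,p_{y(i'),j}\ \ge\ \sum_{i,i'}\alpha_i\alpha_{i'}\,p_{y(i),y(i')}=\tfrac12\Big(\sum_i\alpha_i\Big)^2 .$$
The second summand satisfies the same bound with $\mathbf P$ transposed. Together they give at least $\frac14\big(\sum_i\kappa_j(i)t_{i,j}\big)^2$. Averaging over $j$, $R$ and $y$ with Jensen's inequality yields at least $\frac14(1/32)^2$, which is (4). $\square$

## B Proof of the Upper Bound in Theorem 2

We first show that MIXPAC is $\epsilon$-accurate on all pairs of $V_0$ with probability at least $1-\delta'$, where $\delta'=\delta/M^2$.

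**Every pair is rarely active at late stages.** Let $a_\ell(e)$ count the sessions in which $e$ is active at the start of stage $\ell$. For $\ell=H$ this means still active after the last stage. Let $u_\ell(e)$ count the sessions in which $e$ is active and unresolved at stage $\ell$.

By Proposition 1, $\sum_ew_\ell(e)$ is a supermartingale over the sessions, with initial value at most $M^2$. At the end, $w_\ell(e)=2^{u_\ell(e)}(1+\eta)^{-a_\ell(e)}$. Put $\Lambda=\log_2(2HM^2/\delta')$. By Markov's inequality, with probability at least $1-\delta'/2$, all $e$ and all $\ell<H$ satisfy
$$a_{\ell+1}(e)\le u_\ell(e)\le a_\ell(e)\log_2(1+\eta)+\Lambda\le a_\ell(e)/125+\Lambda .$$
On this event,

$$a_\ell(e)\le125^{-\ell}N+2\Lambda\qquad(0\le\ell\le H). \tag{6}$$

The choice of $H$ gives $5^H\le10/\sqrt\epsilon$ and $\log_2H\le H-1\le5^{H-1}/2\le1/\sqrt\epsilon$. Hence $\Lambda\le3L/\sqrt\epsilon$.

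**A martingale.** Fix $e$. At the start of each session, reveal the respondent, let $p$ be that respondent's probability for $e$, and record the increment $p-\bar p_e$. At each stage $\ell$ at which $e$ is active, record the increment
$$\gamma_\ell Y_e\,\mathbb I\{e\text{ resolved}\}+\gamma_{\ell+1}\,p\,\mathbb I\{e\text{ stays active}\}-\gamma_\ell\,p .$$
By (3) and the definition of $\gamma_{\ell+1}$, all increments have conditional mean zero. They lie in intervals of length $1$ and at most $5^{\ell+1}$, respectively. Their sum telescopes to
$$S_e=N(\widehat p_e-\bar p_e)+T_e,\qquad 0\le T_e\le5^Ha_H(e).$$

Let $W_e=N+\sum_{\ell<H}25^{\ell+1}a_\ell(e)$. Applying Hoeffding's lemma to one increment at a time gives $\mathbb E\exp(\pm\lambda S_e-\lambda^2W_e/8)\le1$. Take $\lambda=\epsilon/20$. With probability at least $1-2M^2e^{-L}=1-\delta'/2$, all pairs satisfy
$$|S_e|\le\epsilon W_e/160+20L/\epsilon .$$
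By (6),
$$W_e\le33N+625L\epsilon^{-3/2}\le34N,\qquad T_e\le25^{-H}N+60L/\epsilon\le\epsilon N/2 .$$
Thus $|S_e|\le\epsilon N/4$, and $|\widehat p_e-\bar p_e|\le\epsilon$.

**The budget.** We have $\sum_\ell|V_\ell|\le3|V_0|$, so a session makes at most $C|V_0|$ comparisons, where $C=3DK$. There are three cases.

* If $k\ge CM$, run MIXPAC with $V_0=[M]$, at cost $\mathcal O(MN)$.
* If $2C\le k<CM$, split the items into $\lceil M/b\rceil$ groups of size at most $b=\lfloor k/(2C)\rfloor$. Run MIXPAC on the union of every two groups. There are at most $M^2$ runs, so all are accurate with probability at least $1-\delta$. The total cost is $\mathcal O((M/b)^2\,bN)=\mathcal O(M^2N/k)$.
* If $k<2C$, use (1).

PAC-Ranking follows from the reduction in Section 4. $\square$

## C Proof of the Lower Bound in Theorem 2

### C.1 Hidden matchings

Let $J=\lfloor M/4\rfloor$, and let $\sigma$ range over the sets of at most $J$ vertex-disjoint arcs on $[M]$. A *matching family* consists of populations $\mathcal Q_\sigma$ such that $\bar p_{a,b}=1/2+2\epsilon$ for $(a,b)\in\sigma$, and $\bar p_{i,j}=1/2$ for pairs not joined by an arc. All of them are admissible for PAC-Ranking.

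Write $\mathbb P_\sigma$ for the law of the learner's random seed and observations under $\mathcal Q_\sigma$, and $n$ for its number of comparisons. Sums over $e$ below run over the ordered pairs of distinct items that $\sigma$ leaves unmatched.

**Lemma 6.** *Let $\delta\le1/100$, and consider a learner that solves either problem. Suppose that every $\sigma$ with $J-1$ arcs satisfies*
$$\sum_e\mathrm{KL}(\mathbb P_\sigma\,\|\,\mathbb P_{\sigma+e})\le\kappa\,\epsilon^2\,\mathbb E_\sigma[n].$$
*Then $\max_\sigma\mathbb E_\sigma[n]\ge M^2\log(M/\delta)/(24\kappa\epsilon^2)$.*

*Proof.* For either problem, the output yields an orientation of all pairs that agrees with $\sigma$ with $\mathbb P_\sigma$-probability at least $1-\delta$. Let $B(\sigma,e)$ be the event that it agrees with $\sigma$ and reverses $e$. Choose $\sigma$ uniformly among the sets of $J-1$ arcs, and then choose $e$ uniformly.

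The events for the two orientations of $e$ partition the event of agreeing with $\sigma$. So the average of $\mathbb P_\sigma(B(\sigma,e))$ is at least $(1-\delta)/2$.

Given $\sigma'=\sigma+e$, the arc $e$ is uniform in $\sigma'$. The $J$ events $B(\sigma'-e,e)$ are disjoint, and each is a failure under $\mathcal Q_{\sigma'}$. So the average of $\mathbb P_{\sigma+e}(B(\sigma,e))$ is at most $\delta/J$.

The binary divergence is jointly convex and satisfies $\mathrm{kl}(\alpha,\alpha')\ge\alpha\log(1/\alpha')-\log2$. By data processing, the average of $\mathrm{KL}(\mathbb P_\sigma\|\mathbb P_{\sigma+e})$ is therefore at least
$$0.495\log\frac J\delta-\log2\ \ge\ \frac13\log\frac J\delta\ \ge\ \frac16\log\frac M\delta .$$
Here we used $J/\delta\ge100$, $J\ge M/7$ and $M/\delta\ge49$. Each $\sigma$ leaves at least $M^2/4$ choices of $e$, and the claim follows. $\square$

### C.2 A Plackett-Luce family

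All skills lie in $\{1,9,81\}$. Let $\omega$ have mass $+1$ on $(9,1)$, $(81,9)$ and $(1,81)$, and mass $-1$ on their transposes. Its marginals vanish, and
$$\zeta=\int\frac{s}{s+t}\,d\omega(s,t)=\frac45+\frac45-\frac{40}{41}>\frac35 .$$

Under $\mathcal Q_\sigma$, unmatched items have uniform skills. For each arc $(a,b)$, the pair $(v_a,v_b)$ has the uniform law plus $(2\epsilon/\zeta)\omega$. Different arcs and unmatched items are independent. The relative size of the perturbation is $\xi=18\epsilon/\zeta\le30\epsilon\le1/2$, so this is a probability distribution. Two items not joined by an arc have i.i.d. skills. Hence we have a matching family.

Reveal each item's skill when the item is first used in a session, which can only increase the divergence. For $e=(a,b)$, the conditional laws under $\sigma$ and $\sigma+e$ then differ only when the second of $v_a,v_b$ is revealed. That step contributes
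$$-\tfrac13\log(1-\xi^2)\le\xi^2/2\le450\epsilon^2 .$$
A session with $d\le k$ comparisons uses at most $\min(2d,M)$ items, and hence at most $4d\min(k,M)$ ordered pairs of items. By the chain rule, Lemma 6 applies with $\kappa=1800\min(k,M)$. Since $M^2/\min(k,M)\ge(M+M^2/k)/2$, the lower bound follows. $\square$

## D Proofs of Lemma 3 and Theorem 4

### D.1 Proof of Lemma 3

Suppose that a polynomial $G$ satisfies $G(F(s-t),F(s),F(t))=0$ for all $s,t$. Differentiating with respect to $s$ at $s=t=x$ gives
$$f(0)\,\partial_1G\big(\tfrac12,F(x),F(x)\big)+f(x)\,\partial_2G\big(\tfrac12,F(x),F(x)\big)=0 .$$
Since $F$ is not rational, the polynomial $y\mapsto\partial_2G(\frac12,y,y)$ is zero. Taking $x=0$ gives $\partial_1G(\frac12,\frac12,\frac12)=0$.

Consider the finite-dimensional space of polynomials of degree at most $k$. We have shown that the functional $G\mapsto\partial_1G(\frac12,\frac12,\frac12)$ vanishes on the common kernel of the evaluations at the points $(F(s-t),F(s),F(t))$. It is therefore a finite linear combination of these evaluations. This gives a signed measure $\omega_0$ that satisfies the required identity. Taking $G=1$ shows that its total mass is zero.

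Obtain $\omega$ from $\omega_0$ by subtracting its images under $(s,t)\mapsto(s,0)$ and $(s,t)\mapsto(0,t)$. Then both marginals of $\omega$ vanish. Integrating $G$ against these images amounts to integrating the polynomials $G(u_2,u_2,\frac12)$ and $G(1-u_3,\frac12,u_3)$ against $\omega_0$. Neither depends on $u_1$, so both integrals are zero and the identity is preserved. $\square$

### D.2 The information in one session

Given the learner's seed and the past, a session is a binary decision tree of depth at most $k$. For a leaf $o$ we use the following notation.

* $d=d(o)$ is its depth.
* $G_o(\mathbf P)$ is the probability that respondent $\mathbf P$ reaches it, a product of $d$ entries of $\mathbf P$.
* $q_\sigma(o)=\mathbb E_{\mathbf P\sim\mathcal Q_\sigma}[G_o(\mathbf P)]$.
* For $e=(a,b)$, $\Delta_e(o)$ is the number of wins of $a$ over $b$ on the path to $o$, minus the number of wins of $b$ over $a$.

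**Lemma 7.** *Suppose that a matching family satisfies, for all trees and leaves,*
$$q_\sigma(o)\ge2^{-d-1},\qquad|q_{\sigma+e}(o)-q_\sigma(o)|\le4\epsilon\,2^{-d}\big(|\Delta_e(o)|+\rho_e(o)\big),$$
*where $\sum_e\rho_e(o)^2\le4d$. Then the hypothesis of Lemma 6 holds with $\kappa=768$.*

*Proof.* Bounding the divergence by the $\chi^2$ distance,
$$\mathrm{KL}(q_\sigma\|q_{\sigma+e})\le\sum_o\frac{(q_\sigma(o)-q_{\sigma+e}(o))^2}{q_{\sigma+e}(o)}\le64\epsilon^2\sum_o2^{-d}\big(\Delta_e(o)^2+\rho_e(o)^2\big).$$
For the indifferent respondent, $\Delta_e$ evolves as a martingale that takes a $\pm1$ step at each comparison of $a$ with $b$. So $\sum_o2^{-d}\Delta_e(o)^2$ is the expected number of these comparisons. Summing over ordered pairs gives
$$\sum_e\mathrm{KL}(q_\sigma\|q_{\sigma+e})\le64\epsilon^2(2+4)\sum_o2^{-d}d\le768\epsilon^2\sum_oq_\sigma(o)\,d .$$
The last sum is the expected length of the session under $\mathcal Q_\sigma$. The chain rule over sessions completes the proof. $\square$

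Since $24\cdot768<2^{15}$, Theorem 4 follows once we construct such a family in each model.

### D.3 Non-rational links

Take $\omega$ from Lemma 3. Then $\int F(s-t)\,d\omega=1$, so its total variation norm satisfies $\|\omega\|\ge1$. Let $X$ be a finite set such that $X^2$ contains the support of $\omega$, and put
$$\beta=\frac{2^{-k}}{4k^2\|\omega\|},\qquad\epsilon_0(F,k)=\frac{\beta^2}{2|X|^2\|\omega\|}.$$
Let $\nu$ be the law of a utility that is $0$ with probability $1-\beta$ and uniform on $X$ otherwise. For $\epsilon\le\epsilon_0$, the measure $\nu\otimes\nu+2\epsilon\omega$ is a probability distribution with both marginals equal to $\nu$.

Under $\mathcal Q_\sigma$, give $(\theta_a,\theta_b)$ this law for each arc $(a,b)$, and give the unmatched items the law $\nu$, all independently. This is a matching family.

Fix a leaf $o$, and let $T$ be the set of at most $2d$ items used on its path. All their utilities are zero with probability at least $1-2k\beta\ge1/2$. Hence $q_\sigma(o)\ge2^{-d-1}$.

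For $e=(a,b)$ we have
$$q_{\sigma+e}(o)-q_\sigma(o)=2\epsilon\,\mathbb E\int G_o\,d\omega(\theta_a,\theta_b),$$
where the expectation is over the other utilities. Since the marginals of $\omega$ vanish, the integral is zero unless $a,b\in T$.

Suppose that all utilities in $T\setminus\{a,b\}$ are zero. Then $G_o$ is a polynomial of degree at most $k$ in $F(\theta_a-\theta_b)$, $F(\theta_a)$ and $F(\theta_b)$, and Lemma 3 gives

$$\int G_o\,d\omega=2^{1-d}\Delta_e(o). \tag{7}$$

The remaining case contributes at most $2k\beta\|\omega\|\le2^{1-d}/k$ to the absolute value of the expectation. So we may take $\rho_e(o)=\mathbb I\{a,b\in T\}/k$. These values satisfy $\sum_e\rho_e(o)^2\le4d^2/k^2\le4d$. Lemma 7 applies, which proves (a).

### D.4 Mallows respondents

Let $\phi=1-\beta$ with $0<\beta\le1/(2Mk)$, and write $x_{i,j}=2p_{i,j}-1$. By (2), $x_{i,j}=g(\tau(j)-\tau(i))$ for an odd function $g$, where $\tau(i)$ is the position of $i$ in the center.

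Swapping two items that a ranking orders against $\tau$ lowers its distance to $\tau$ by at least $1$ and at most $2M$. Thus $\phi^{2M}\le p_{j,i}/p_{i,j}\le\phi$ when $\tau(i)<\tau(j)$, and so
$$\beta/2\le g(n)\le2M\beta\qquad(1\le n<M).$$
Formula (2) also gives
$$\Gamma:=2\big(2g(1)-g(2)\big)=\frac{2(1-\phi)(1-\phi+\phi^2)}{(1+\phi)(1+\phi+\phi^2)}\ge\frac\beta3 .$$

Fix $e=(a,b)$. Let $\pi_{s,t}$ be the uniform distribution on the centers with $\tau(a)=s$ and $\tau(b)=t$. Define
$$\omega'=\pi_{1,2}+\pi_{2,3}+\pi_{3,1}-\pi_{2,1}-\pi_{3,2}-\pi_{1,3},\qquad\omega''=\pi_{1,M}-\pi_{M,1}.$$
For $j\notin\{a,b\}$,
$$\int x_{a,j}\,d\pi_{s,t}=\frac1{M-2}\Big(\sum_{u=1}^Mg(u-s)-g(t-s)\Big),$$
and symmetrically for $b$. With $B=\frac2{M-2}\sum_{n=1}^{M-2}g(n)\ge\beta$, this gives the following integrals.

| | $x_{a,b}$ | $x_{a,j}$ | $x_{b,j}$ | pairs avoiding $a,b$ |
|---|---|---|---|---|
| $\omega'$ | $\Gamma$ | $-\Gamma/(M-2)$ | $\Gamma/(M-2)$ | $0$ |
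| $\omega''$ | $2g(M-1)$ | $B$ | $-B$ | $0$ |

Hence $\omega'/\Gamma+\omega''/((M-2)B)$ integrates $x_{a,b}$ to some $Z\ge1$, and integrates the entry of every other unordered pair to zero. Let $\omega_e$ be this measure multiplied by $2/Z$. It has total mass zero and $\int p_{a,b}\,d\omega_e=1$. It is a combination of the $\pi_{s,t}$ whose coefficients have absolute sum at most $40/\beta$.

Now $G_o=2^{-d}\prod(1+x_{\mathrm{winner},\mathrm{loser}})$, where the product is over the path to $o$. The terms of degree at least two in this product have absolute sum at most $(2M\beta d)^2$, since $2M\beta d\le1$. The constant term integrates to zero, and the linear terms integrate to $2\Delta_e(o)$. Therefore

$$\Big|\int G_o\,d\omega_e-2^{1-d}\Delta_e(o)\Big|\le160M^2\beta d^2\,2^{-d}. \tag{8}$$

Choose $\beta=1/(80k^2M^3)$. Let $\mathcal Q_\sigma$ put mass $1/2$ on the indifferent respondent, who has dispersion $1$. The remaining respondents have dispersion $\phi$, and their centers follow the measure
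$$\tfrac12\,\mathrm{Uniform}+2\epsilon\sum_{e\in\sigma}\omega_e .$$
Each $\pi_{s,t}$ has density at most $M^2$ with respect to the uniform distribution. So this measure is nonnegative whenever $2\epsilon(M/4)(40/\beta)M^2\le1/2$, which is the condition $\epsilon\le1/(3200k^2M^6)$.

We obtain a matching family with $q_\sigma(o)\ge2^{-d-1}$. By (8), Lemma 7 applies with $\rho_e(o)=\mathbb I\{d\ge1\}/M$. This proves (b). $\square$

## E Proof of Theorem 5

**(a)** Let $k$ bound the number of comparisons. Fix $e=(a,b)$, and let $Y$ indicate that the output puts $a$ above $b$. Stability says that
$$p_{a,b}=\mathbb E_{\rm seed}\sum_oY(o)\,G_o(\mathbf P)$$
throughout the model. For a link, set all other utilities to zero, integrate against $\omega$ and use (7). For Mallows, integrate against $\omega_e$, use (8) and let $\beta\to0$. The error tends to zero uniformly in the seed, because $\sum_o2^{-d}=1$.

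Write $\mathbb E_0$ for expectation under the indifferent respondent, and $n_e$ for the number of comparisons of $a$ with $b$. Since $\mathbb E_0[\Delta_e]=0$, both cases give
$$1=\mathbb E_0[2Y\Delta_e]=\mathbb E_0[(2Y-1)\Delta_e]\le\sqrt{\mathbb E_0[\Delta_e^2]}=\sqrt{\mathbb E_0[n_e]} .$$
Summing $\mathbb E_0[n_e]\ge1$ over the unordered pairs proves the first claim.

If each pair is compared at most once, then $|\Delta_e|\le1$, and the equality above forces $(2Y-1)\Delta_e=1$ almost surely. So all pairs are compared, and the output agrees with every answer. This is impossible, because the indifferent respondent produces a cycle with positive probability.

**(b)** QuickSort compares each pair at most once and is stable for the logistic link [1]. Conversely, suppose that such an algorithm exists for $F$, and put $g=2F-1$.

Let $s_{i,j}=\pm1$ record the order of $i$ and $j$ in the output. The expectation of $s_{1,2}+s_{2,3}+s_{3,1}$ is a multilinear polynomial in the entries $2p_{i,j}-1$, $i<j$. Since the output is a ranking, this polynomial is bounded by $1$ in absolute value for every matrix $\mathbf P$.

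Set $\theta_j=-jT$ for $j\ge4$ and let $T\to\infty$. We obtain a multilinear polynomial $\Psi(x,y,z)$ with $|\Psi|\le1$ on $[-1,1]^3$. By stability, $\Psi=x+y+z$ on the surface
$$\{(g(s),\,g(t),\,g(-s-t)):s,t\in\mathbb R\}.$$
This surface is invariant under permuting the coordinates and under negating all of them. Replacing $\Psi$ by its symmetric odd part, we may assume that $\Psi=\lambda(x+y+z)+\mu xyz$.

Letting $s=t\to\infty$ gives $\lambda-\mu=1$. Since $|\Psi(1,1,1)|\le1$, we have $\mu\ne0$. Hence $x+y+z+xyz=0$ on the surface, that is,
$$g(s+t)=\frac{g(s)+g(t)}{1+g(s)g(t)} .$$
So $\operatorname{artanh}g$ is additive and continuous, and therefore linear. Thus $F$ is logistic up to scale. $\square$
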